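# The Cost of Observability in Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of units needed to approximate a dynamical system by a neural network that is observable, i.e. has the shadowing property. The networks are feedforward, with the output fed back as the next input and no other memory. In every dimension $d\ge2$ and for every $\theta<1$, there is a map, computed exactly by one hidden layer of saturated-linear units, whose observable $\epsilon$-approximations by piecewise-linear networks of any fixed depth $L$ need order $\epsilon^{-\theta/L}$ units, whatever the weights. Order $\epsilon^{-1/L}$ units suffice for every map computed by one such layer. With unrestricted depth the worst-case cost is of order $\log(1/\epsilon)$. For logistic networks of fixed depth the same upper bound holds, and the lower bound holds up to a power of $\log(B/\epsilon)$, where $B$ bounds the weights.

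## 1 INTRODUCTION

A network fitted to a dynamical system is used by iterating it, and two different things may be asked of it. It should be *accurate*, in that one step of the network is close to one step of the system. It should also be *observable*, in that a run corrupted by small errors stays close, for all time, to some exact run of the network. Garzon and Botelho (1993) proposed the second requirement, known in dynamics as the shadowing property. They ended by asking whether it can be imposed on a neural solution with no tradeoff in quality, and called for an exact formulation of that question.

Qualitative answers are known on both sides. Shadowing is generic in the uniform topology, for homeomorphisms and for continuous maps of compact manifolds (Pilyugin & Plamenevskaya, 1999; Mazur & Oprocha, 2013). Approximation by networks through unboundedly many iterations has also been studied (Garzon & Botelho, 1999), and is possible up to conjugacy for structurally stable systems (Hart, Hook, Dawes, 2020). On the other hand, shadowing breaks down when the number of expanding directions changes along an orbit (Dawson, Grebogi, Sauer, Yorke, 1994). This failure can persist under smooth perturbations (Yuan & Yorke, 2000), and even under all $C^1$-small ones (Bonatti, Díaz, Turcat, 2000; Abdenur & Díaz, 2007).

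These results do not tell how large an observable network must be. An accurate network need not be $C^1$-close to its target. A few steep units can change the derivative arbitrarily along a hyperplane, and a few more layers can do so on a complicated set. To our knowledge, no lower bound on the cost of observability that grows as the error shrinks was known.

This paper measures the tradeoff by the number of units and finds its worst-case exponent for piecewise-linear networks of each depth. Section 2 states the results. Section 3 constructs maps that remain unobservable after a small Lipschitz perturbation followed by an *arbitrary* change on a set of nearly full dimension, and deduces the lower bounds. Section 4 constructs observable approximations. Section 5 lists what remains open.

## 2 DEFINITIONS AND MAIN RESULTS

Let $I^d$ be the unit cube and $g:I^d\to I^d$ a map, not necessarily continuous. Superscripts index sequences and subscripts index components. A *$\delta$-pseudo-orbit* is a sequence $\{x^t\}_{t\ge0}$ in $I^d$ with $|g(x^t)-x^{t+1}|<\delta$ for all $t$.

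**Definition 2.1** *The map $g$ is observable if for every $\gamma>0$ there is a $\delta>0$ such that each $\delta$-pseudo-orbit stays within $\gamma$ of some orbit of $g$ at all times.*

A *network* of *depth* $L$ and *size* $m$ has $m$ hidden units arranged in $L$ layers. Each unit applies an activation function to an affine function of the input and of the units in earlier layers. The output is an affine function of the input and the units. The network is required to map $I^d$ into itself, and its dynamics is the iteration of this map.

A network is *saturated-linear* if its activation is $\sigma(u)=\min(1,\max(0,u))$, and *logistic* if it is $\sigma(u)=1/(1+e^{-u})$. The latter is equivalent to $\tanh$. A *piecewise-linear* network may mix saturated-linear units, hard thresholds and rectifiers $u^+=\max(0,u)$.

A network is *shallow* if it has the form $g(x)=A\sigma(Wx+b)+a$. The activations of its hidden units then evolve by

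$$T(h)=\sigma(WAh+Wa+b),\tag{1}$$

which is an analog network of $m$ cells in the sense of Garzon and Botelho.

The lower bounds hold even for the mean error $\|g-f\|_1=\int_{I^d}|g-f|$.

**Theorem 2.1** *Let $d\ge2$ and $0<\theta<1$.*

*(a) There are a shallow saturated-linear network $f$ and a constant $c>0$ such that every observable piecewise-linear network $g$ of depth $L$ and size $m$ with $\|g-f\|_1\le\epsilon$ satisfies*

$$(1+2m/L)^L\ \ge\ c\,\epsilon^{-\theta}.$$

*(b) There is a shallow logistic network $f$ with the following property. For each $L$ there are $c,C>0$ such that every observable logistic network $g$ of depth $L$, with weights bounded in absolute value by $B\ge2$ and with $\|g-f\|_1\le\epsilon\le1/2$, has size*

$$m\ \ge\ c\,\epsilon^{-\theta/L}\big/\log^C(B/\epsilon).$$

*In both cases the weights of $f$ may be chosen anywhere in a nonempty open set.*

The upper bounds hold for the uniform error.

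**Theorem 2.2** *Fix the saturated-linear or the logistic activation. Let $d,L\ge1$ and $0<\epsilon\le1/2$.*

*(a) Every shallow network $f$ is uniformly within $\epsilon$ of an observable network of depth $L$ and size at most $C_fL\epsilon^{-1/L}$. For $L=1$ this network is shallow.*

*(b) Every network of depth $L_0$ and size $m_0$ is uniformly within $\epsilon$ of an observable network of depth $L_0+L$ and size at most $m_0+C_dL\epsilon^{-1/L}$.*

The target $f$ in Theorem 2.1 costs a constant number of units at zero error, so all the growth in $m$ is due to observability. For saturated-linear networks and $d\ge2$, the exponent $1/L$ in Theorem 2.2(a) cannot be lowered. If the depth is free, Theorem 2.1(a) gives $m\ge\frac\theta2\log(1/\epsilon)-O(1)$, and Theorem 2.2 with $L=\lceil\log(1/\epsilon)\rceil$ matches this order.

Below, $c$ and $C$ denote positive constants that may change from line to line.

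## 3 LOWER BOUNDS

Throughout this section $d\ge2$, and $s\in(d-1,d)$ is defined by

$$\theta=\frac{s-d+1}{d+1-s}.\tag{2}$$

### 3.1 MAPS THAT CANNOT BE REPAIRED ON THIN SETS

We describe a model map by its inverse branches. Write points as $(x,z)\in\mathbf R^{d-1}\times\mathbf R$, and put

$$H=[0,1]^{d-1}\times[-10,10],\qquad H'=[-1,2]^{d-1}\times[-11,11].$$

Let $N$ be a large integer. For $\alpha=(i,\tau)$ with $i\in\{1,\dots,N\}^{d-1}$ and $\tau\in\{-1,0,1\}$, define

$$\psi_\alpha(x,z)=\Big(a_\alpha+\frac{x}{40N},\ \ \lambda_\tau\Big(z-\frac{\langle i,x\rangle}{dN}\Big)-7\tau\Big),$$

where $\lambda_0=1/2$, $\lambda_{\pm1}=3/2$, and $a_\alpha=\big(i-(\tfrac12,\dots,\tfrac12)+\tfrac\tau4e_1\big)/N$.

The parallelepipeds $P_\alpha=\psi_\alpha(H')$ have pairwise disjoint projections to the $x$-space. A point of $H$ is sent into the interior of $H$ by every branch with $\tau=0$. The same holds for $\tau=1$ if $z\ge0$, and for $\tau=-1$ if $z\le0$.

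The *model* is the map equal to $\psi_\alpha^{-1}$ on each $P_\alpha$. It always expands $x$. It expands $z$ if $\tau=0$ and contracts $z$ otherwise. The overlapping images are as in the blenders of Bonatti and Díaz (1996), and the varying shears are as in the fat attractors of Tsujii (2001).

Call a map $\tilde g$ *$\eta$-close to the model* if, on each $P_\alpha$, the difference $\tilde g-\psi_\alpha^{-1}$ has supremum norm and Lipschitz constant at most $\eta$.

**Theorem 3.1** *There are $N$ and $\eta>0$, depending only on $d$ and $s$, with the following property. Let $g$ be any self-map of a cube containing $H'$ and all the $P_\alpha$. Suppose that $g$ agrees on $\bigcup P_\alpha$ with a map $\tilde g$ that is $\eta$-close to the model, except on finitely many balls whose radii satisfy $\sum r_j^s\le\eta$. Then $g$ is not observable.*

In particular, no modification of $\tilde g$ on a compact set of Hausdorff dimension less than $s$ is observable. The difficulty is to find orbits that change their number of expanding directions and never enter the balls. We obtain them from an energy estimate.

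Take $\eta$ small in terms of $N$. For $p$ within $1/2$ of $H$, the contraction principle gives a unique point $\tilde\psi_\alpha(p)\in P_\alpha$ mapped to $p$ by $\tilde g$, and this point is $O(\eta)$-close to $\psi_\alpha(p)$. Let $M_\alpha$ be the linear part of $\psi_\alpha$. For any $p',q'\in P_\alpha$,

$$q'-p'=M_\alpha v+O(\eta|v|),\qquad v=\tilde g(q')-\tilde g(p').\tag{3}$$

Define two random backward steps from $p=(x,z)\in H$. Both choose $i$ uniformly and move to $\tilde\psi_{(i,\tau)}(p)\in H$. A step of the *first kind* uses $\tau=0$. A step of the *second kind* uses $\tau=1$ if $z\ge0$ and $\tau=-1$ otherwise.

The *energy* of a probability measure $\mu$ on $H$ is

$$\mathcal E(\mu)=\iint|p-q|^{-s}\,d\mu(p)\,d\mu(q).$$

Averaging it over directions is the device of Kaufman (1968).

**Lemma 3.1** *If $N$ is large and then $\eta$ is small, there is a constant $C_0$ such that a step of either kind takes any $\mu$ to a measure $\mu'$ with $\mathcal E(\mu')\le\frac18\mathcal E(\mu)+C_0$.*

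PROOF. Apply independent steps to $p\ne q$, and put $v=q-p=(v_x,v_z)$. If the two steps use different branches, their results are separated by a distance depending only on $N$. These cases contribute at most $C_0$.

Each common value of $i$ has probability $N^{-2(d-1)}$. If the branches agree, (3) shows that the results are at distance at least $c\ell_i$, where

$$\ell_i=\frac{|v_x|}{N}+\Big|v_z-\frac{\langle i,v_x\rangle}{dN}\Big|$$

and $c$ is independent of $N$. We claim that

$$\sum_i\ell_i^{-s}\le CN^{d-2+s}|v|^{-s},\tag{4}$$

with $C=C(d,s)$.

If $|v_z|\ge2|v_x|$, every $\ell_i$ is at least $c|v|$, and (4) holds because $s>1$. Otherwise some component of $v_x$ has size at least $c|v|$. Vary the corresponding component of $i$ and fix the other $d-2$. The expression inside the absolute value then runs through an arithmetic progression with step at least $c|v|/N$. The sum over this component is therefore at most $C(N/|v|)^s\sum_{j\ge1}j^{-s}$, and (4) follows.

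Equal branches thus contribute at most $CN^{s-d}|v|^{-s}$. Since $s<d$, this is at most $|v|^{-s}/8$ for large $N$. Integrate over $p$ and $q$. $\square$

PROOF OF THEOREM 3.1. We first find orbits that avoid the balls, by conditioning on survival at each step, as in the theory of maps with holes (Pianigiani & Yorke, 1979).

Let $V$ be the union of the balls with their radii doubled. Split $V$ into disjoint Borel sets $V_j$ of diameter at most $4r_j$. By the Cauchy–Schwarz inequality, any probability measure $\mu'$ satisfies

$$\mu'(V)^2\le\sum_j\frac{\mu'(V_j)^2}{(4r_j)^s}\cdot\sum_j(4r_j)^s\le4^s\eta\,\mathcal E(\mu').\tag{5}$$

Enlarge $C_0$ so that normalized Lebesgue measure on $H$ has energy at most $8C_0$. If $\mathcal E(\mu)\le8C_0$, a backward step gives $\mathcal E(\mu')\le2C_0$. For small $\eta$, (5) then gives $\mu'(V)\le1/2$. Conditioning $\mu'$ on the complement of $V$ multiplies its energy by at most 4, which restores the bound $8C_0$.

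Starting from Lebesgue measure, we can therefore perform any finite sequence of conditioned steps. Perform $k$ steps of the first kind and then $n$ of the second kind. This yields an orbit $p^0,\dots,p^{n+k}$ of $\tilde g$ in $H$ such that $p^t\notin V$ for $t<n+k$. Its branch has $\tau=\pm1$ for $t<n$, and $\tau=0$ for $n\le t<n+k$. There is an $r\in(0,1/2)$, independent of $n$ and $k$, such that for $t<n+k$ the $r$-ball about $p^t$ lies in one $P_\alpha$ and $g=\tilde g$ on it.

Next consider the cone $|v_x|\le|v_z|/10$. By (3), each inverse branch takes a difference of two points in this cone to a difference in this cone. It multiplies $|v_z|$ by a factor between $0.4$ and $0.6$ if $\tau=0$, and by at least $1.3$ otherwise.

Put $\bar p^{\,n+k}=p^{n+k}+(0,r/4)$, and pull this point back along the branches of the orbit to obtain $\bar p^{\,n+k-1},\dots,\bar p^{\,n}$. Then $|\bar p^{\,t}-p^t|\le0.6^{\,n+k-t}r/3$. Given $\delta>0$, choose $k$ so large that

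$$p^0,\dots,p^{n-1},\ \bar p^{\,n},\dots,\bar p^{\,n+k},\ g(\bar p^{\,n+k}),\ g^2(\bar p^{\,n+k}),\dots$$

is a $\delta$-pseudo-orbit of $g$ for every $n$.

Suppose an orbit $\{q^t\}$ stays within $r/100$ of it. Then $|q^t-p^t|<r$ for $t\le n+k$, so both orbits use the same branches of $\tilde g$. The difference $q^{n+k}-p^{n+k}$ lies in the cone, and its $z$-component is at least $r/5$. Pulling it back gives

$$|q^1-p^1|\ge1.3^{\,n-1}\,0.4^{\,k}\,r/5.$$

For large $n$ this exceeds $r/100$, a contradiction. $\square$

The contradiction uses only times $t\ge1$. Hence, if $g$ is shallow with continuous activations, the analog network (1) is not observable either. Indeed, $x\mapsto\sigma(Wx+b)$ takes pseudo-orbits of $g$ to pseudo-orbits of $T$. The map $h\mapsto Ah+a$ takes a tracing orbit of $T$ to an orbit of $g$ that traces from time 1 on.

### 3.2 FROM THIN SETS TO THE NUMBER OF PIECES

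Fix $N$ and $\eta$ as in Theorem 3.1.

**Lemma 3.2** *For each of the two activations there is a nonempty open set of shallow networks, of one fixed size, that are $\eta/2$-close to the model.*

PROOF. We have

$$\psi_\alpha^{-1}(x,z)=\Big(40N(x-a_\alpha),\ \frac{z+7\tau}{\lambda_\tau}+\frac{40}{d}\langle i,x-a_\alpha\rangle\Big).$$

This is a sum of $d-1$ affine maps, where the $l$-th is determined by which of finitely many disjoint closed intervals contains $x_l$. It therefore suffices to switch on a given affine function $\ell$ as $x_l$ crosses a point $t$ in a gap between these intervals. For large $K$, the function

$$\big(K(x_l-t)+\ell\big)^+-\big(K(x_l-t)\big)^+$$

does this on $\bigcup P_\alpha$. On a bounded set, a rectifier is a rescaled saturated-linear unit. No unit has a corner on $\bigcup P_\alpha$, so closeness persists under small changes of the weights.

For the logistic activation, extend the model to a smooth compactly supported map. Shallow logistic networks approximate such maps in $C^1$ on compact sets (Hornik, Stinchcombe, White, 1990). $\square$

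Fix such a network $f$. It is bounded, so some cube $\Omega$ of integer side contains its range, $H'$ and all the $P_\alpha$ well inside. A similarity from $\Omega$ to $I^d$ changes errors and weights by constant factors, so we work on $\Omega$. Note that $f$ itself is unobservable. In the logistic case, (1) is then a counterexample to Theorem 3.2 of (Garzon & Botelho, 1993), which asserts that all sigmoidal networks are observable.

Say that a partition of $\mathbf R^d$ into *pieces* has *complexity* $Z\ge1$ if, for $1\le j\le d$, the intersections of the pieces with any $j$-dimensional affine subspace have at most $Z^j$ connected components in total. The next lemma is a simple form of Vitushkin's covering estimate; see (Yomdin & Comte, 2004).

**Lemma 3.3** *Divide $\Omega$ into closed cubes of side $1/n$, where $n\ge Z$. At most $CZn^{d-1}$ of them meet more than one piece.*

PROOF. In each such cube choose a face of least dimension $j\ge1$ that meets more than one piece. A grid line contains at most $2Z$ such edges.

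If $j\ge2$, the relative boundary of the face lies in one piece. Within the grid subspace containing the face, some component of another piece must then lie in the relative interior of the face. So each $j$-dimensional grid subspace contains at most $Z^j$ such faces.

There are at most $Cn^{d-j}$ grid subspaces of dimension $j$, and a face belongs to at most $2^d$ cubes. The total is at most $C\sum_{j\ge1}Z^jn^{d-j}\le CZn^{d-1}$. $\square$

**Lemma 3.4** *Let $g:\Omega\to\Omega$ be observable, and let $e=g-f$ satisfy $\|e\|_1\le\epsilon$. Suppose there is a partition of complexity $Z$ such that, on every closed cube in $\Omega$ contained in one piece, $e$ is within $\epsilon$ in $C^1$ of a polynomial map of degree at most $D$, where $D\ge1$. Then*

$$Z\ge c\,(D^{2d+2}\epsilon)^{-\theta}.$$

PROOF. Put $E=D^{2d+2}\epsilon$ and $n=\lfloor(c_1/E)^{1/(d+1-s)}\rfloor$, where $c_1$ is a small constant. If $Z>n$ the conclusion follows from (2), so assume $Z\le n$.

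On a cube $Q$ of side $1/n$, Markov's inequality gives $\sup|\nabla P|\le CnD^2\sup|P|$ for polynomials of degree at most $D$. Thus $|P|$ exceeds half its maximum on a subcube of side $c/(nD^2)$, and $\sup|P|\le C(nD^2)^d\int_Q|P|$. If $Q$ lies in one piece, it follows that

$$n\sup_Q|e|+\sup_Q|\nabla e|\le CD^{2d+2}n^{d+1}\int_Q|e|+CEn.\tag{6}$$

Call a grid cube *fine* if it lies in one piece and the left side of (6) is at most $\eta/4$. Since $En\le c_1$, Lemma 3.3 and (6) show that all but $C(Zn^{d-1}+En^{d+1})$ cubes are fine.

Let $G$ be the union of the fine cubes all of whose neighbors are fine. Then $|e|\le\eta/(4n)$ on $G$, and $e$ is $\eta/2$-Lipschitz on $G$. For points at distance at most $1/n$, the Lipschitz bound follows by integrating along the segment between them. For other pairs it follows from the bound on $|e|$.

By Kirszbraun's theorem, followed by projection onto a ball, $e|_G$ extends to a map $\tilde e$ on $\Omega$ with the same two bounds. The map $\tilde g=f+\tilde e$ is $\eta$-close to the model. It agrees with $g$ outside $C(Zn^{d-1}+En^{d+1})$ balls of radius $\sqrt d/n$. Since $g$ is observable, Theorem 3.1 forces

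$$C\,(Zn^{d-1-s}+c_1)>\eta.$$

For small $c_1$ this gives $Z\ge cn^{s-d+1}$, and (2) completes the proof. $\square$

It remains to estimate $Z$. We count layer by layer, in the usual way (Bartlett, Maiorov, Meir, 1998; Telgarsky, 2016).

### 3.3 PIECEWISE-LINEAR ACTIVATION FUNCTIONS

PROOF OF THEOREM 2.1(a). Each permitted activation is affine on $(-\infty,0)$, on $[0,1)$ and on $[1,\infty)$. Partition $\mathbf R^d$ according to the interval that contains the input of each unit of $f$ and $g$. The pieces are convex, and $g-f$ is affine on each.

Once the intervals in earlier layers are fixed, a layer of $m_l$ units introduces $2m_l$ half-spaces. In dimension $j$ these produce at most $\sum_{k\le j}\binom{2m_l}{k}\le(1+2m_l)^j$ membership patterns. The partition therefore has complexity

$$Z=C_f\prod_{l=1}^L(1+2m_l)\le C_f(1+2m/L)^L.$$

Apply Lemma 3.4 with $D=1$. $\square$

### 3.4 SIGMOIDAL ACTIVATION FUNCTIONS

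PROOF OF THEOREM 2.1(b). We may assume $m\le1/\epsilon$. Let $D_0=\lceil C_1\log(B/\epsilon)\rceil$. Divide $[-D_0,D_0)$ into half-open unit intervals. On each, replace $\sigma$ by its Taylor polynomial of degree $D_0$ at the midpoint. On the two remaining half-lines, replace it by 0 and 1. Since $\sigma$ is holomorphic and bounded for $|\operatorname{Im}u|\le2$, the error in value and derivative is at most $C2^{-D_0}$.

Make this replacement in every unit of $f$ and $g$. Partition $\mathbf R^d$ according to the intervals containing the inputs of the modified units. On each piece, the modified difference is a polynomial map of degree at most $D=D_0^L$. By the chain rule, its value and derivative differ from those of $g-f$ by at most $(CmB)^{CL}2^{-D_0}$. This is at most $\epsilon$ if $C_1$ is large in terms of $f$ and $L$.

We use the following bound of Pollack and Roy (1993). For $k$ polynomials of degree at most $D$ on $\mathbf R^j$, $j\le d$, the sets on which all their signs are prescribed have at most $(CkD)^j$ connected components in total.

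Once the intervals in earlier layers are fixed, all conditions up to the current layer involve at most $CmD_0$ fixed polynomials. Applying the bound at each layer shows that the partition has complexity $Z=(CmD_0^{L+1})^L$. Lemma 3.4 now gives $m\ge c\,\epsilon^{-\theta/L}D_0^{-C}$. $\square$

## 4 OBSERVABLE APPROXIMATIONS

Garzon and Botelho (1993) noted that a hard-threshold network is observable when its values avoid its thresholds. This suggests rounding the activations to finitely many levels. A continuous network cannot round exactly, however, and orbits may remain between levels forever. We show that, after a generic shift of the thresholds, the units between levels can correct the errors of the next step.

**Definition 4.1** *A staircase on a compact interval $J$ is a uniformly bounded family of continuous functions $\Phi_R:J\to\mathbf R$, with finite sets $\Theta$ of thresholds and $\Lambda$ of levels, such that for every $\nu>0$, as $R\to\infty$:*

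*(i) where $\operatorname{dist}(u,\Theta)\ge\nu$, both $\operatorname{dist}(\Phi_R(u),\Lambda)$ and the local Lipschitz constant of $\Phi_R$ tend uniformly to 0;*

*(ii) where $\operatorname{dist}(\Phi_R(u),\Lambda)\ge\nu$, the function $\Phi_R$ is eventually $C^1$ and $|\Phi_R'|$ tends uniformly to infinity.*

Staircases act on vectors componentwise. Small networks compute them by the familiar method of digit extraction (Bartlett, Maiorov, Meir, 1998).

**Lemma 4.1** *Let $k\ge2$ and $K=k^L$. Let $\sigma_0$ be either the activation $\sigma$ on any compact interval $J$, or the identity on a compact interval $J\subset(0,1)$. There is a staircase with $|\Phi_R-\sigma_0|\le1/K+o(1)$, computed by at most $kL$ units in $L$ layers.*

PROOF. Put $y_0=\sigma_0(u)$ and

$$y_1=ky_0-\sum_{l=1}^{k-1}\sigma\big(R(u-\sigma_0^{-1}(l/k))\big),\qquad y_{i+1}=ky_i-\sum_{l=1}^{k-1}\sigma\big(R(y_i-l/k)\big)\quad(i\ge1).$$

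Let $\Phi_R=y_0-y_L/K$, $\Lambda=\{0,1/K,\dots,1\}$ and $\Theta=\sigma_0^{-1}(\Lambda\cap(0,1))$.

By compactness, it suffices to check the assertions along sequences with $R\to\infty$, $u\to u^*$ and $y_i\to y_i^*$. Call step $i$ *critical* if $y_i^*\in\{1/k,\dots,(k-1)/k\}$.

At a noncritical step, $y_{i+1}^*\in[0,1]$ differs from $ky_i^*$ by an integer, and the slopes of the steep units tend to 0. The values 0 and 1 are preserved. At a critical step we again have $y_{i+1}^*\in[0,1]$. If this value lies in $(0,1)$, one steep unit is unsaturated, so $y_{i+1}'/y_i'\to-\infty$. In all cases $y_L^*\in[0,1]$, which gives the error bound.

If no step is critical, the limit of $\Phi_R(u)$ lies in $\Lambda$ and the slope of $\Phi_R$ tends to 0. If some step is critical, the first such step shows that $y_0^*\in\Lambda\cap(0,1)$, so $u^*\in\Theta$. There are then two cases. If $y_L^*\in\{0,1\}$, the limit of $\Phi_R(u)$ again lies in $\Lambda$. Otherwise every $y_i^*$ lies in $(0,1)$, no unit is at a corner, and $|\Phi_R'(u)|\to\infty$. This proves (i) and (ii). $\square$

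**Theorem 4.1** *Let $F:\mathbf R^d\to\mathbf R^m$ be $C^\infty$, or continuous and piecewise affine with finitely many pieces. Let $A:\mathbf R^m\to\mathbf R^d$ be affine. Let $\Phi_R$ be a staircase on an interval whose interior contains all components of $F(I^d)$. For almost every small $b\in\mathbf R^m$ and all sufficiently large $R$, the map*

$$g(x)=A\big(\Phi_R(F(x)+b)\big)$$

*is observable, provided it sends $I^d$ into itself.*

The role of $b$ is expressed by an auxiliary result. For a set $U$ of indices, a subscript $U$ selects those components.

**Lemma 4.2** *Let $G=G_0+b$, where $G_0:\mathbf R^p\to\mathbf R^m$ is of one of the two kinds above, and let $\Lambda,\Theta\subset\mathbf R$ be finite. For almost every $b$ and every compact $X\subset\mathbf R^p$ there are $\nu,C>0$ such that each $h\in X$ has index sets $S$ and $U$ with these properties:*

*(i) $\operatorname{dist}(h_j,\Lambda)\ge\nu$ for $j\in S$, and $\operatorname{dist}(G_j(h),\Theta)\ge\nu$ for $j\notin U$;*

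*(ii) for $(\hat h,y)$ within $\nu$ of $(h,G_U(h))$, the equation $G_U(\hat h+v)=y$ has a solution $v$ that is supported in $S$, depends continuously on $(\hat h,y)$, and satisfies $|v|\le C|y-G_U(\hat h)|$.*

PROOF. By compactness it suffices to work near one point $h^*$. Take $S=\{j:h_j^*\notin\Lambda\}$ and $U=\{j:G_j(h^*)\in\Theta\}$. Then (i) holds near $h^*$.

Suppose $G_0$ is smooth. There are finitely many affine subspaces obtained by fixing some coordinates at values in $\Lambda$. By Sard's theorem, for almost every $b$, each point of $\Theta^U$ is a regular value of the restriction of $G_U$ to each of them, for every $U$. The implicit function theorem gives (ii).

Suppose $G_0$ is piecewise affine. Choose a finite arrangement of hyperplanes, including those on which a coordinate takes a value in $\Lambda$, such that $G_0$ is affine on each relatively open cell. For almost every $b$, the map $G_U$ takes a value in $\Theta^U$ on a cell only if its linear part on that cell is onto. Let $Y$ be the direction space of the cell containing $h^*$. Its vectors are supported in $S$. For $\hat h$ near $h^*$ and small $v\in Y$, the points $\hat h$ and $\hat h+v$ lie in one cell, whose closure contains the cell of $h^*$. So $G_U(\hat h+v)-G_U(\hat h)$ is one fixed surjective linear function of $v\in Y$. A right inverse gives (ii). $\square$

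PROOF OF THEOREM 4.1. Write $\Phi=\Phi_R$. Given a $\delta$-pseudo-orbit $\{x^t\}$, put $h^0=x^0$ and $G^{(0)}=F+b$. For $t\ge1$, put

$$u^t=F(x^{t-1})+b,\qquad h^t=\Phi(u^t),\qquad G^{(t)}=F\circ A+b.$$

Then $|G^{(t)}(h^t)-u^{t+1}|\le C\delta$. We seek corrections $\Delta^t=O(\delta)$ such that

$$h^{t+1}+\Delta^{t+1}=\Phi\big(G^{(t)}(h^t+\Delta^t)\big)\qquad(t\ge0).\tag{7}$$

Apply Lemma 4.2 to $G^{(t)}$ at $h^t$, using $\{0,1\}$ in place of $\Lambda$ when $t=0$. Call the resulting sets $S_t$ and $U_{t+1}$. The constants $\nu$ and $C$ do not depend on $R$, $t$ or the pseudo-orbit.

For large $R$ and small $\delta$ we have $S_t\subset U_t$ for $t\ge1$. Indeed, if $j\notin U_t$, then $u_j^t$ is at least $\nu/2$ from $\Theta$, so $h_j^t$ is less than $\nu$ from $\Lambda$.

Definition 4.1 also gives a number $\kappa$, tending to 0 as $R\to\infty$, with two properties. For $j\notin U_t$, the function $\Phi$ is $\kappa$-Lipschitz within $\nu/4$ of $u_j^t$. For $j\in S_t$, it has a $\kappa$-Lipschitz inverse branch through $u_j^t$, defined within $\nu/4$ of $h_j^t$.

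Consider sequences with $|\Delta^t|\le M\delta$, where $M$ is fixed below. Given one, put $\varphi^0=0$. For $t\ge1$, let $\varphi^t_j=0$ for $j\in U_t$, and

$$\varphi_j^t=\Phi\big(G_j^{(t-1)}(h^{t-1}+\Delta^{t-1})\big)-h_j^t\qquad(j\notin U_t).$$

For the components in $U_t$, prescribe the inputs

$$y_j^t=\Phi^{-1}(h_j^t+\Delta_j^t)\quad(j\in S_t),\qquad y_j^t=u_j^t\quad(j\in U_t\setminus S_t).$$

By Lemma 4.2(ii), there is a $v^t$ supported in $S_t$ with

$$G^{(t)}_{U_{t+1}}(h^t+\varphi^t+v^t)=y^{t+1}.$$

The preceding bounds give $|\varphi^t+v^t|\le C_1(1+\kappa M)\delta$, with $C_1$ independent of $M$ and $R$. Take $M=2C_1$, then $R$ so large that $\kappa M\le1$, and then $\delta$ small. The assignment $\{\Delta^t\}\mapsto\{\varphi^t+v^t\}$ is now a continuous self-map of a product of closed balls. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, (7) holds outside $U_{t+1}$ by the definition of $\varphi$. It holds in $S_{t+1}$ by the definition of $y$. In $U_{t+1}\setminus S_{t+1}$ it holds because neither the input nor the output has been changed.

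The point $x^0+\Delta^0$ lies in $I^d$, since only components at least $\nu$ from $\{0,1\}$ have moved. By (7), its orbit at time $t\ge1$ is $A(h^t+\Delta^t)$. This is within $O(\delta)$ of $A(h^t)=g(x^{t-1})$, and hence of $x^t$. $\square$

PROOF OF THEOREM 2.2. Let $f$ be the given network. Contract its output slightly toward the center of the cube. At an error of at most $\epsilon/2$, this keeps its range at distance at least $c\epsilon$ from the boundary.

For (a), write $f=A\circ\sigma\circ F$ with $A$ and $F$ affine, and use Lemma 4.1 with $\sigma_0=\sigma$. For (b), take $F=f$, let $A$ be the identity, and use Lemma 4.1 with $\sigma_0$ the identity. In both cases choose $k=\lceil(C/\epsilon)^{1/L}\rceil$, where $C>1$ depends on $f$ in (a) and only on $d$ in (b).

For $C$ large, $b$ small and $R$ large, the map $g$ of Theorem 4.1 sends $I^d$ into itself and is within $\epsilon$ of the original network. For suitable $b$ and $R$ it is observable. It uses $kL$ units for each unit of $f$ in (a), and $dkL$ additional units in (b). $\square$

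## 5 CONCLUSION AND OPEN PROBLEMS

Observability can always be imposed on a saturated-linear or logistic network at an arbitrarily small loss of accuracy, but in dimension two and higher there is a tradeoff with size. With one hidden layer of piecewise-linear units, the worst-case cost grows almost as fast as $1/\epsilon$, even for targets that a fixed network computes exactly. Depth $L$ divides the exponent by $L$. With unrestricted depth an additive $O(\log(1/\epsilon))$ units suffice, and this order is necessary. In terms of exponents, then, no method improves on rounding the activations.

Several questions remain. First, the target in Theorem 2.1 depends on $\theta$, and we do not know whether one finite network attains the exponent $1/L$. Second, the logistic lower bound depends on the size of the weights, which we have not estimated in the upper bound. The two bounds are therefore proved to match only in the piecewise-linear case. Third, our lower bounds do not cover $d=1$, invertible targets or continuous time. Finally, the networks here pass only their output from one step to the next. It is open whether additional internal memory can replace depth and reduce the cost to a constant.
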